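# A Root-$n$ Convergence Rate for Monte Carlo Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo Stein variational gradient descent (MC-SVGD) approximates a doubly intractable posterior with $n$ particles, each of which estimates the score from $m$ auxiliary samples. The known bound on its kernel Stein discrepancy is $\mathcal O((\log\log n)^{-1/2})+\mathcal O(m^{-1/2})$. Under regularity conditions on the auxiliary sampler, we prove the bound $\mathcal O(n^{-1/2})$, with no term in $m$. It holds for every $m\ge1$, after $n$ iterations with a constant step size. Perfect sampling is unnecessary: one Markov transition per particle suffices if the chains are continued between iterations. Restarted chains give $\mathcal O(n^{-1/2})+\mathcal O(m^{-1})$. We also treat arbitrary adaptive score errors, including those of cached importance sampling, when a Gaussian perturbation is added to the scores. An example shows that the order $n^{-1/2}$ is sharp for fixed $m$ and step size, and that caching does cause an error of order $m^{-1/2}$.

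## 1 Introduction

Many likelihoods for lattice, network and count data have the form $f(\mathbf x|\theta)=h(\mathbf x|\theta)/Z(\theta)$, where $\theta\in\mathbb R^d$ and $Z(\theta)$ cannot be computed. Given a prior density $\varpi$, the posterior $\Pi$ has density $\pi(\theta)\propto\varpi(\theta)h(\mathbf x|\theta)/Z(\theta)$ and is called doubly intractable. The exchange algorithm (Murray et al., 2006) handles such posteriors with perfect draws from the model. Double Metropolis–Hastings (Liang, 2010) uses a finite Markov chain instead, at the price of a bias.

Lee et al. (2024) introduced MC-SVGD, which runs the Stein variational gradient descent (SVGD) of Liu and Wang (2016) with simulated scores. Building on Shi and Mackey (2023), their Theorem 1 bounds the kernel Stein discrepancy (KSD) of the best iterate by $\mathcal O((\log\log n)^{-1/2})+\mathcal O(m^{-1/2})$.

More is known when the score is exact. Banerjee et al. (2025) obtained the time-averaged rate $\mathcal O(n^{-1/2})$ from the relative entropy of the joint particle law. In discrete time they need a growth condition and at least $n^2$ iterations. Liu et al. (2026) removed the growth condition and use $n^2$ iterations. Das and Nagaraj (2023) and He et al. (2026) give rates for modified algorithms. For subsampled scores, Gorham et al. (2020) showed that the noise averages out as $n\to\infty$ over a fixed number of iterations. None of these results covers MC-SVGD, in which the law of the noise depends on the particles and the noise may be biased or have memory.

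In this paper, we show that MC-SVGD attains the rate $\mathcal O(n^{-1/2})$ in $n$ iterations, even with $m=1$. The first term of Lee et al. (2024) thus becomes polynomial and the second disappears. We drop their transport inequality and kernel decay condition, but we impose explicit conditions on the sampler. Compared with the exact-score results above, we allow simulated scores and need $n$ rather than $n^2$ iterations. We also analyze the reuse of samples and prove lower bounds.

Section 2 fixes notation. Section 3 describes the algorithms and states the results. Section 4 checks the assumptions for standard models, and Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Background

### 2.1 Notation

Let $s=\nabla\log\pi$. Let $k$ be a positive definite kernel with reproducing kernel Hilbert space $\mathcal H$, and put $k_\theta=k(\theta,\cdot)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for Hilbert space inner products and norms, usually those of $\mathcal H^d$, and $|\cdot|$ for the Euclidean norm.

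For an array $a=(a_1,\dots,a_n)$ of vectors, $|a|_n^2=n^{-1}\sum_i|a_i|^2$ and $|a|_\infty=\max_i|a_i|$. A configuration is an array $X=(\theta_1,\dots,\theta_n)$. Vector fields act entrywise, so $s(X)=(s(\theta_i))_i$. Product densities are written $\pi^n(X)$ and $f^n(Y|X)$.

### 2.2 Stein Variational Gradient Descent

Define the following elements of $\mathcal H^d$:
$$K_Xa=\frac1n\sum_jk_{\theta_j}a_j,\qquad \Phi(X,a)=K_Xa+\frac1n\sum_j\nabla_{\theta_j}k_{\theta_j},\qquad\phi_X=\Phi(X,s(X)).$$
SVGD with step size $\epsilon$ moves $X$ to $X+\epsilon\phi_X(X)$. By the reproducing property,
$$\frac1n\sum_i\{s(\theta_i)\cdot v(\theta_i)+\operatorname{div}v(\theta_i)\}=\langle\phi_X,v\rangle,\qquad v\in\mathcal H^d.\tag{1}$$
The KSD between the empirical distribution of $X$ and $\Pi$ is the supremum of (1) over $\|v\|\le1$, which equals $\|\phi_X\|$.

## 3 Convergence for Doubly Intractable Distributions

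### 3.1 Monte Carlo Stein Variational Gradient Descent

Given an array $\widehat s_t$ of score estimates, MC-SVGD sets
$$X_{t+1}=X_t+\epsilon v_t(X_t),\qquad v_t=\Phi(X_t,\widehat s_t).\tag{2}$$
We write $\mathcal Q^{(t)}_{n,m}$ for the empirical distribution of $X_t$.

Let $P_\theta$ be a Markov kernel that leaves $f(\cdot|\theta)$ invariant. At each iteration, particle $i$ runs $m$ transitions of $P_{\theta_i}$ from a state $y_{i,0}$, independently of the other particles, and obtains $y_{i,1},\dots,y_{i,m}$. With $u(\theta,y)=\nabla_\theta\log f(y|\theta)$, its score estimate is
$$\nabla\log\varpi(\theta_i)+\nabla_\theta\log h(\mathbf x|\theta_i)-\frac1m\sum_{l=1}^m\nabla_\theta\log h(y_{i,l}|\theta_i)=s(\theta_i)-\frac1m\sum_{l=1}^mu(\theta_i,y_{i,l}).\tag{3}$$
This is the estimate analyzed in Lemma S1 of Lee et al. (2024). We distinguish three schemes.

- *Exact draws:* $P_\theta(y,\cdot)=f(\cdot|\theta)$.
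- *Continued chains:* $y_{i,0}$ is the final state of particle $i$'s chain from the previous iteration. This device is due to Younes (1988); see also Tieleman (2008).
- *Restarted chains:* $y_{i,0}$ is always a fixed state $y_*$, such as the data.

Algorithm 2 of Lee et al. (2024) also stores its batches of samples. It takes the batch simulated at the stored point $\psi$ nearest to $\theta_i$, and replaces the average on the left of (3) by a weighted average. The normalized weights are $w_l\propto h(y_l|\theta_i)/h(y_l|\psi)$. A new batch is drawn only if the effective sample size (ESS) $1/\sum_lw_l^2$ is below a threshold. We call this *cached* MC-SVGD.

### 3.2 Implementation Details

The kernel and the step size are held fixed. Let $q$ be the density of $X_0$ with respect to $\pi^n$. For continued chains, let $q$ instead be the joint density of $X_0$ and the initial chain states $Y_0$ with respect to $\pi^n(X)f^n(Y|X)$. For $H\ge0$, put
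$$\delta=\Pr(\log q>nH),$$
where $q$ is evaluated at the initial state.

Suppose the particles, with their chain states, are initialized i.i.d. with one-particle density ratio $q_1$. If the Kullback–Leibler divergence $\mathbb E\log q_1$ is finite, then any larger $H$ gives $\delta\to0$ by the law of large numbers. If $\mathbb Eq_1^a<\infty$ for some $a>0$, Markov's inequality gives $\delta\le e^{-n}$ for $H=(1+\log\mathbb Eq_1^a)/a$.

The second case includes the Gaussian initialization used by Lee et al. (2024), since the assumptions below imply $\log q_1\le C(1+|\theta|^2)$. On a finite state space, this remains true for continued chains started at a fixed state.

### 3.3 Theoretical Results

**Assumption 1 (Lipschitz score).** The density $\pi$ is positive and differentiable on $\mathbb R^d$, and $s$ is $L$-Lipschitz.

**Assumption 2 (Bounded kernel derivatives).** The map $\theta\mapsto k_\theta\in\mathcal H$ is twice continuously differentiable. The map and its first and second partial derivatives have norm at most $\kappa$.

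**Assumption 3 (Regular sampler).** The density $f(y|\theta)$ is positive. Moreover, $P_\theta(y,dy')=p_\theta(y,y')P_*(y,dy')$, where $p_\theta>0$ and the Markov kernel $P_*$ does not depend on $\theta$. There are $B\ge1$ and $\rho\in(0,1)$ such that:

(a) $u(\theta,y)$ and $\nabla_\theta\log p_\theta(y,y')$ are bounded by $B$ and are $B$-Lipschitz in $\theta$;

(b) $|P_\theta^jg(y)-\mathbb E_{f(\cdot|\theta)}g|\le B\rho^j\sup|g|$ for all $\theta$, $y$, $j\ge1$ and bounded measurable $g$.

Gaussian and inverse multiquadric kernels satisfy Assumption 2. For exact draws, Assumption 3 reduces to its conditions on $f$ and $u$.

**Theorem 1 (Convergence rate of MC-SVGD).** *Suppose Assumptions 1–3 hold, and consider (2) with the estimates (3). Let $N=n$ for exact draws or continued chains, and $N=\min(n,m^2)$ for restarted chains. There is $c>0$, depending only on $(d,L,\kappa,B,\rho,H)$, with the following property. For all $n,m,T\ge1$ and $0<\epsilon\le c$ with $\epsilon T\le cN$,*
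$$\frac1T\sum_{t=0}^{T-1}\mathrm{KSD}^2(\mathcal Q_{n,m}^{(t)},\Pi)\le\frac{2H+d+4}{\epsilon T}$$
*with probability at least $1-\delta-(T+4)e^{-n}$.*

Taking $\epsilon=c$ and $T=N$ gives
$$\min_{t<T}\mathrm{KSD}(\mathcal Q_{n,m}^{(t)},\Pi)=\begin{cases}\mathcal O(n^{-1/2})&\text{for exact draws or continued chains, uniformly in }m,\\ \mathcal O(n^{-1/2})+\mathcal O(m^{-1})&\text{for restarted chains.}\end{cases}$$
By convexity, the same rates hold for the particles pooled over iterations. Exact-score SVGD is the special case in which $f$ does not depend on $\theta$.

Cached estimates are discontinuous in $\theta$ and depend on the whole history, so Theorem 1 does not apply to them. They can be handled by adding a standard normal vector to each score. This changes $v_t$ by only $\mathcal O(n^{-1/2})$ in root mean square, and it removes the need for Assumption 3.

**Theorem 2 (Arbitrary score errors).** *Suppose Assumptions 1 and 2 hold. In (2), let $\widehat s_t=s(X_t)+e_t+z_t$. Here $e_t$ is any random array, and $z_t$ is standard normal in $\mathbb R^{nd}$ and independent of $(X_0,e_0,\dots,e_t,z_0,\dots,z_{t-1})$. For $\mathcal E\ge0$ there is $c>0$, depending only on $(d,L,\kappa,H,\mathcal E)$, such that $0<\epsilon\le c$ and $\epsilon T\le cn$ imply*
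$$\frac1T\sum_{t=0}^{T-1}\mathrm{KSD}^2(\mathcal Q_{n,m}^{(t)},\Pi)\le\frac{2H+2\mathcal E+d+6}{\epsilon T}$$
*with probability at least $1-\delta-\Pr(\sum_{t<T}|e_t|_n^2>\mathcal E)-(2T+3)e^{-n}$.*

In particular, score errors of order $m^{-1/2}$ give the rate $\mathcal O(n^{-1/2})+\mathcal O(m^{-1/2})$ with $T=\min(n,m)$.

**Corollary 1 (Cached MC-SVGD).** *Suppose Assumptions 1 and 2 hold and $h(y|\theta)=\exp\{\eta(\theta)^\top S(y)\}$, where $S$, $\eta$ and $\nabla\eta$ are bounded. Run cached MC-SVGD with exactly sampled batches, any ESS threshold and the perturbations $z_t$. For $n\ge2$, a small constant $\epsilon$ and $T=\lceil\min\{n,m/\log(nm)\}\rceil$,*
$$\min_{t<T}\mathrm{KSD}(\mathcal Q_{n,m}^{(t)},\Pi)=\mathcal O(n^{-1/2})+\mathcal O\big(\sqrt{\log(nm)/m}\big)$$
*with probability at least $1-\delta-n^{-1}-(2n+3)e^{-n}$.*

For the lower bounds, take $d=1$, $k(\theta,\theta')=e^{-(\theta-\theta')^2/2}$ and
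$$f(y|\theta)\propto e^{\eta(\theta)y},\qquad y\in\{-1,1\},\qquad\eta(\theta)=\tfrac1{10}\tanh\theta.$$
Choose the proper prior $\varpi\propto e^{-\theta^2/2}/f(\mathbf x|\theta)$, so that $\Pi=N(0,1)$. Draw the initial particles independently from $\Pi$.

**Theorem 3 (Lower bounds).** *In this example there is $c_0>0$ such that the following hold for all $0<\epsilon\le c_0$, $n\ge3$ and $m\ge1$.*

*(a) With exact draws, for every $1\le t\le n$,*
$$\mathbb E\min\{1,\mathrm{KSD}^2(\mathcal Q_{n,m}^{(t)},\Pi)\}\ge\frac{c_0\epsilon^2}{nm}.$$

*(b) Run cached MC-SVGD, with or without the perturbations. Let the first batch be sampled exactly at the mode $\psi=0$, independently of $X_0$, and let the threshold be at most $m/1.5$. Then*
$$\mathbb E\Big[\frac1n\sum_{t<n}\mathrm{KSD}^2(\mathcal Q_{n,m}^{(t)},\Pi)\Big]\ge\frac{c_0}m-\frac9{\epsilon n}.$$

By (a), for fixed $m$ and $\epsilon$ and for $T=n$, the average in Theorem 1 cannot be $o(1/n)$ with probability $1-o(1/n)$. Part (b) covers the threshold recommended by Lee et al. (2024). Together with Theorem 1, it shows that an error of order $m^{-1/2}$ is a cost of reusing samples, which fresh simulation avoids.

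The proofs start from the observation of Banerjee et al. (2025) that the divergence of the $n$-particle drift relative to $\pi^n$ is $n\,\mathrm{KSD}^2$, up to a self-interaction term. We use it along paths, in a likelihood ratio between the algorithm and a backward process, as in Neal (2001) and Del Moral et al. (2006). The new ingredient is the choice of backward process. It undoes a *noise-free* update and regenerates the auxiliary samples at the resulting configuration. Auxiliary samples then cost only $\mathcal O(\epsilon)$ per iteration, uniformly in $n$ and $m$, against a gain of order $n\epsilon\,\mathrm{KSD}^2$.

## 4 Applications

### 4.1 Potts and Exponential Random Graph Models

These models have finite state spaces and $h(y|\theta)=\exp\{\eta(\theta)^\top S(y)\}$. Suppose $\eta$ has bounded first and second derivatives and the prior on $\theta$ is Gaussian. Then $u=\nabla\eta^\top(S-\mathbb E_{f(\cdot|\theta)}S)$ is bounded and Lipschitz, and Assumption 1 holds. Theorem 1 therefore covers exact draws, including the case $\eta(\theta)=\theta$.

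A nonzero transition probability of a Gibbs sampler is a finite mixture of products of full conditionals. The logarithm of each conditional has bounded first and second derivatives in $\theta$. Finite products and mixtures preserve this property, so Assumption 3(a) holds with $P_*=P_0$.

If $\eta$ also has bounded range, the conditionals are bounded below, and Doeblin's condition gives Assumption 3(b). This includes a uniform prior on a box for the natural parameter: take $\theta$ standard normal and let $\eta_j$ be an affine function of the normal distribution function at $\theta_j$. In this parametrization, one Gibbs update per particle and iteration gives the rate $\mathcal O(n^{-1/2})$.

### 4.2 A Conway–Maxwell–Poisson Regression Model

Here the sufficient statistics are unbounded, so Assumption 3 fails. Fix a positive dispersion and give the coefficients a uniform prior on a box, parametrized as above. Then Assumption 1 holds, and exact draws satisfy $\mathbb E|e_t|_n^2\le C/m$. Theorem 2 and Markov's inequality give the rate $\mathcal O(n^{-1/2})+\mathcal O(m^{-1/2})$ for the perturbed algorithm, at any fixed confidence level.

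## 5 Discussion

We have shown that the particles of MC-SVGD average out one another's simulation noise well enough that $m$ need not grow. Several questions remain open.

- Our upper bound for cached MC-SVGD requires the Gaussian perturbation. We prove none without it.
- Assumption 3 is stronger than the polynomial ergodicity assumed by Lee et al. (2024), and its constants may be poor for large lattices or networks.
- We do not treat the median bandwidth heuristic or the last iterate.
- We do not claim that the $m^{-1}$ term for restarted chains, or the logarithm in Corollary 1, is optimal.

# Supplementary Material

## A Proofs of the Theoretical Results

Constants $C$, and those implicit in $\mathcal O(\cdot)$, may depend on $d,L,\kappa,B,\rho$ and on the numbers $R,L_1$ below. They never depend on $n,m,\epsilon,T$. Throughout, $\epsilon$ is smaller than a positive threshold with the same dependence. For $R>0$, let
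$$G=\{X:|s(X)|_n<R\}.$$

By Assumption 2, each $v\in\mathcal H^d$ and its first two derivatives are bounded by $C\|v\|$. The Cauchy–Schwarz inequality gives
$$\begin{aligned}\|\Phi(X,a)\|&\le C(1+|a|_n),\\ \|\Phi(X,a)-\Phi(X',a')\|&\le C|a-a'|_n+C(1+|a|_n)|X-X'|_n.\end{aligned}\tag{4}$$

### A.1 Preliminary Lemmas

The first lemma is known; see Altschuler and Chewi (2024). It replaces the transport inequality. Liu et al. (2026) use a related bound on the score for the same purpose in the mean-field setting.

**Lemma S1 (Tail of the score).** $\int e^{|s|^2/(4L)}\pi\,d\theta\le e^{d/2}$.

*Proof.* We have $\pi(\theta+a)\ge\pi(\theta)e^{a\cdot s(\theta)-L|a|^2/2}$. Integrating over $\theta$ gives $\int e^{a\cdot s}\pi\,d\theta\le e^{L|a|^2/2}$. Averaging over $a\sim N(0,I/(2L))$ bounds the required integral by $2^{d/2}$. ∎

The next lemma combines the calculation of Banerjee et al. (2025) with the log-determinant expansion of Liu (2017).

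**Lemma S2 (One step with frozen errors).** *Let $e_1,\dots,e_n:\mathbb R^d\to\mathbb R^d$ be $L_1$-Lipschitz. Suppose $e(X)=(e_i(\theta_i))_i$ satisfies $|e(X)|_n\le L_1$ for all $X$. Put $v_X=\phi_X+K_Xe(X)$ and $F(X)=X+\epsilon v_X(X)$. There is a constant $C_0$ such that*
$$D=n\epsilon\Big\{\tfrac34\|\phi_X\|^2-3\|K_Xe(X)\|^2\Big\}-C_0\epsilon$$
*satisfies, for every measurable $g\ge0$,*
$$\int_Ge^{D}g(F(X))\,\pi^n(X)\,dX\le\int g\,\pi^n\,dX.$$

*Proof.* By (4), $\|v_X\|\le C$ and $\|v_X-v_{X'}\|\le C|X-X'|_n$ for $X,X'\in G$. Hence $X\mapsto v_X(X)$ is $C$-Lipschitz on $G$ in the norm $|\cdot|_n$. When $C\epsilon\le1/2$, the map $F$ is therefore Lipschitz and injective on the open set $G$.

Almost everywhere on $G$, we have $\nabla F=I+E$ with $E=\epsilon(J+J')$ and $\|E\|_{op}\le1/2$. Here $J$ is block diagonal with blocks $\nabla v_X(\theta_i)$. The matrix $J'$ comes from the dependence of $v_X$ on $X$. In Frobenius norm, its blocks satisfy
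$$\|J'_{ij}\|_F\le Cn^{-1}\{1+|s(\theta_j)+e_j(\theta_j)|\}.$$
Thus $|\operatorname{tr}J'|\le C$, $\|J'\|_F^2\le C$ and $\|J\|_F^2\le Cn\|v_X\|^2$.

Since $|\operatorname{tr}E^j|\le2^{2-j}\|E\|_F^2$ for $j\ge2$, the series for the logarithm gives $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$. Taylor's inequality for $\log\pi$ and identity (1) now yield
$$\log\frac{\pi^n(F(X))\det\nabla F(X)}{\pi^n(X)}\ge n\epsilon\langle\phi_X,v_X\rangle-Cn\epsilon^2\|v_X\|^2-C_0\epsilon.$$
We have $\langle\phi_X,v_X\rangle\ge\frac78\|\phi_X\|^2-2\|K_Xe(X)\|^2$, so the right side is at least $D$ for small $\epsilon$. The change of variables formula for injective Lipschitz maps completes the proof. ∎

**Lemma S3 (Sums of squares).** *Let $(\mathcal F_t)$ be a filtration, and let $M_t$ be $\mathcal F_{t+1}$-measurable with values in a separable Hilbert space. Suppose that, given $\mathcal F_t$, one of the following holds:*

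*(i) $M_t$ is a sum of martingale differences whose norms are bounded by constants with sum of squares at most $V$;*

*(ii) $M_t$ is centered Gaussian with mean squared norm at most $V$.*

*Then $\sum_{t<T}\|M_t\|^2\le8V(T+n)$ with probability at least $1-e^{-n}$.*

*Proof.* In case (i), Theorem 3.5 of Pinelis (1994) states that $\Pr(\|M_t\|\ge r\mid\mathcal F_t)\le2e^{-r^2/(2V)}$. Integration gives $\mathbb E[e^{\|M_t\|^2/(4V)}\mid\mathcal F_t]\le3$.

In case (ii), $\|M_t\|^2$ is a weighted sum of $\chi_1^2$ variables with total weight at most $V$. Jensen's inequality bounds the same expectation by $\sqrt2$.

In both cases, iterate over $t$ and apply Markov's inequality. ∎

### A.2 Proof of Theorem 1

Exact draws are a special case of continued chains, with unused initial states $Y_0\sim f^n(\cdot|X_0)$. We therefore consider only continued and restarted chains.

Assumption 3(a) permits differentiation under the integral sign. Hence $u(\theta,\cdot)$ has mean zero under $f(\cdot|\theta)$, and $\nabla_\theta\log p_\theta(y,\cdot)$ has mean zero under $P_\theta(y,\cdot)$. Put $u_j(\theta,\cdot)=P_\theta^ju(\theta,\cdot)$ for $j\ge0$.

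**Lemma S4 (Decay along the chain).** *The function $u_j$ is bounded by $C\rho^j$ and is $C(j+1)\rho^j$-Lipschitz in $\theta$.*

*Proof.* Define $\bar P_\theta g=P_\theta g-\mathbb E_{f(\cdot|\theta)}g$ on bounded functions. Invariance gives $u_j=\bar P_\theta^ju$, and Assumption 3(b) gives $\|\bar P_\theta^j\|_{op}\le B\rho^j$. Assumption 3(a) gives $\|\bar P_\theta-\bar P_{\theta'}\|_{op}\le2B|\theta-\theta'|$. By telescoping,
$$\|\bar P_\theta^j-\bar P_{\theta'}^j\|_{op}\le2B^3j\rho^{j-1}|\theta-\theta'|.$$
Both claims follow because $u$ is bounded and Lipschitz. ∎

We now construct the backward step. Consider one iteration from $X$. Let $\mathbf y=(y_{i,l})$ collect its auxiliary paths, with initial states $Y$ and final states $Y'$. Put
$$p_X(\mathbf y)=\prod_{i=1}^n\prod_{l=1}^mp_{\theta_i}(y_{i,l-1},y_{i,l}),\qquad e_i(\theta)=-\frac1m\sum_{l=1}^mu(\theta,y_{i,l}).$$
For fixed $\mathbf y$, Lemma S2 applies with $L_1=B$, and the new configuration is $X'=F(X)$.

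Let $b=0$ for continued chains, and let $b(\theta)=-m^{-1}\sum_{l=1}^mu_l(\theta,y_*)$ for restarted chains. By Lemma S4, $b$ is $C$-Lipschitz and $|b|^2\le C/N$. Define
$$\xi=K_X\{e(X)-b(X)\},\qquad\bar\phi_X=\Phi\big(X,\operatorname{proj}(s(X))+b(X)\big),\qquad\bar F(X)=X+\epsilon\bar\phi_X(X),$$
where $\operatorname{proj}$ is the projection onto the ball $\{|a|_n\le R\}$.

By (4), $\bar\phi_X$ is bounded by $C$ and is $C$-Lipschitz in $X$ for the norm $|\cdot|_\infty$, on the whole space. Thus $\bar F-I$ is $\frac12$-Lipschitz in that norm, and $\bar F$ is a bijection with a 2-Lipschitz inverse. Set
$$\widetilde X=\bar F^{-1}(X'),\qquad\ell=\log\frac{p_{\widetilde X}(\mathbf y)}{p_X(\mathbf y)},\qquad\ell'=\log\frac{f^n(Y|\widetilde X)\,f^n(Y'|X')}{f^n(Y|X)\,f^n(Y'|\widetilde X)}.$$
Note that $\widetilde X$ is a function of $X'$ alone.

For continued chains, the state of the algorithm is $(X,Y)$, and we let $\nu$ be the law with density $\pi^n(X)f^n(Y|X)$. For restarted chains, the state is $X$, we let $\nu$ have density $\pi^n$, and we redefine $\ell'=0$.

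**Lemma S5 (Backward comparison).** *If the current state has law $\nu$, then for every measurable $g\ge0$,*
$$\mathbb E\big[1_G(X)\,e^{D+\ell+\ell'}g(\text{next state})\big]\le\int g\,d\nu.$$

*Proof.* Consider continued chains. Let $\lambda(d\mathbf y)$ be the measure on paths built from the dominating measure of $f$ and the kernel $P_*$. It does not depend on $X$. The expectation equals
$$\int\lambda(d\mathbf y)\int_Ge^D\Big[f^n(Y|\widetilde X)\,p_{\widetilde X}(\mathbf y)\,\frac{f^n(Y'|X')}{f^n(Y'|\widetilde X)}\,g(X',Y')\Big]\pi^n(X)\,dX.$$
For fixed $\mathbf y$, the bracket depends on $X$ only through $X'$. By Lemma S2, the inner integral is at most the integral of the bracket against $\pi^n(X')\,dX'$.

Now exchange the order of integration. For fixed $X'$, the measure $f^n(Y|\widetilde X)p_{\widetilde X}(\mathbf y)\lambda(d\mathbf y)$ is the law of $n$ stationary chains. Under it, $Y'$ has density $f^n(\cdot|\widetilde X)$. This cancels the denominator and leaves $\int g\,d\nu$.

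For restarted chains, let $\lambda$ be the law of $n$ paths of $P_*$ started at $y_*$. The bracket is then $p_{\widetilde X}(\mathbf y)g(X')$, and the same argument applies because $\int p_{\widetilde X}\,d\lambda=1$. ∎

To bound $\ell$ and $\ell'$, define
$$A_i=\{I+\epsilon\nabla\bar\phi_X(\theta_i)\}^{-1},\qquad U_i=\sum_{l=1}^m\nabla_\theta\log p_{\theta_i}(y_{i,l-1},y_{i,l}),\qquad\Xi=\frac1{nm}\sum_ik_{\theta_i}A_i^\top U_i.$$
The matrices $A_i$ depend only on $X$ and have operator norm at most 2. Let $\zeta=K_Xu(X,Y)$ and $\zeta'=K_Xu(X,Y')$ for continued chains, and let $\zeta=\zeta'=0$ for restarted chains. Put
$$\mathcal R=m\|\xi\|^2+m\|\Xi\|^2+\|\zeta\|^2+\|\zeta'\|^2.$$

**Lemma S6 (Cost of the backward step).** *For $X\in G$ and every $\mathbf y$,*
$$D+\ell+\ell'\ge n\epsilon\Big\{\tfrac58\|\phi_X\|^2-C(\mathcal R+N^{-1})\Big\}.$$

*Proof.* On $G$ we have $v_X=\bar\phi_X+\xi$, so
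$$\bar F(\widetilde X)=\bar F(X)+\epsilon\xi(X).\tag{5}$$
Hence $\Delta=\widetilde X-X$ satisfies $|\Delta|_\infty\le C\epsilon\|\xi\|$. Since $\|\bar\phi_{\widetilde X}-\bar\phi_X\|\le C|\Delta|_\infty$, the function $\omega=\xi-(\bar\phi_{\widetilde X}-\bar\phi_X)$ satisfies $\|\omega\|\le C\|\xi\|$.

Taylor expansion gives
$$\bar\phi_{\widetilde X}(\widetilde\theta_i)-\bar\phi_X(\theta_i)=\nabla\bar\phi_X(\theta_i)\Delta_i+(\bar\phi_{\widetilde X}-\bar\phi_X)(\theta_i)+\mathcal O(|\Delta|_\infty^2).$$
Substituting this into (5), we obtain
$$\Delta_i=\epsilon A_i\omega(\theta_i)+\mathcal O(\epsilon^3\|\xi\|^2).\tag{6}$$

By Assumption 3(a), $\ell\ge\sum_iU_i\cdot\Delta_i-Cnm|\Delta|_\infty^2$ and $|U_i|\le Bm$. Equation (6) and the reproducing property give
$$\ell\ge nm\epsilon\langle\Xi,\omega\rangle-Cnm\epsilon^2\|\xi\|^2\ge-Cn\epsilon\mathcal R.$$

For continued chains, $\bar\phi_X=\phi_X$ on $G$, so $A_i=I+\mathcal O(\epsilon\|\phi_X\|)$. Then (6) implies
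$$\Delta_i=\epsilon\omega(\theta_i)+\mathcal O\big(\epsilon^2(\|\phi_X\|^2+\|\xi\|^2)\big).$$
Expanding each logarithm in $\ell'$ about $X$ gives
$$\begin{aligned}\ell'&\ge n\epsilon\{\langle\zeta-\zeta',\omega\rangle+\langle\zeta',\phi_X+\xi\rangle\}-Cn\epsilon^2(\|\phi_X\|^2+\|\xi\|^2)\\&\ge-n\epsilon\{\tfrac18\|\phi_X\|^2+C\mathcal R\}.\end{aligned}$$

Finally, $\|K_Xe(X)\|^2\le2\|\xi\|^2+C/N$ and $N\le n$, so
$$D\ge n\epsilon\{\tfrac34\|\phi_X\|^2-C(\mathcal R+N^{-1})\}.$$
Adding the three bounds proves the lemma. ∎

From now on, a subscript $t$ or $r$ indicates the iteration, and $\phi_t=\phi_{X_t}$. Let $\mathcal F_t$ contain everything generated before the transitions of iteration $t$. The treatment of continued chains below follows the usual approach to Markovian noise in stochastic approximation (Benveniste et al., 1990).

**Lemma S7 (Accumulated Monte Carlo error).** *With probability at least $1-3e^{-n}$, for all $t\le T$,*
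$$\sum_{r<t}\mathcal R_r\le C\Big(1+\frac Tn+\epsilon^2\sum_{r<t}\|\phi_r\|^2\Big).$$

*Proof.* Given $\mathcal F_t$, reveal the $nm$ new states one at a time, chain by chain. Then $\Xi_t$ is a sum of $nm$ martingale differences, each of norm at most $C/(nm)$.

The same is true of $M_t=\xi_t-\mathbb E[\xi_t|\mathcal F_t]$. Indeed, revealing $y_{i,l}$ changes the conditional expectation of $\xi_t$ by
$$-\frac1{nm}k_{\theta_i}\sum_{j=0}^{m-l}\{u_j(\theta_i,y_{i,l})-u_{j+1}(\theta_i,y_{i,l-1})\},$$
and Lemma S4 bounds the sum by $C$. Lemma S3 with $V=C/(nm)$ shows that
$$\sum_{t<T}m(\|M_t\|^2+\|\Xi_t\|^2)\le C(1+T/n)\tag{7}$$
with probability at least $1-2e^{-n}$. For restarted chains, $\xi_t=M_t$ by the definition of $b$, and the proof is complete.

For continued chains, put $\gamma=\sqrt\rho$ and
$$a(\theta,y)=\big(\gamma^{-j}k_\theta u_j(\theta,y)\big)_{j\ge0}.$$
We regard $a$ as taking values in the Hilbert space of square-summable sequences in $\mathcal H^d$. By Lemma S4, it is bounded by $C$ and is $C$-Lipschitz in $\theta$. With the particles and paths of iteration $t$, define
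$$W_t=\frac1n\sum_ia(\theta_i,y_{i,0}),\qquad W_t'=\frac1n\sum_ia(\theta_i,y_{i,m}),\qquad\Gamma_t=W_t'-\mathbb E[W_t'|\mathcal F_t].$$
Given $\mathcal F_t$, $\Gamma_t$ is a sum of $n$ independent centered terms of norm at most $C/n$. By Lemma S3,
$$\sum_{t<T}\|\Gamma_t\|^2\le C(1+T/n)\tag{8}$$
with probability at least $1-e^{-n}$.

The $j$th entry of $\mathbb E[W_t'|\mathcal F_t]$ is $\gamma^m(W_t)_{j+m}$, so $\|W_t'\|\le\gamma\|W_t\|+\|\Gamma_t\|$. Also,
$$\mathbb E[\xi_t|\mathcal F_t]=-\frac1m\sum_{j=1}^m\gamma^j(W_t)_j,$$
so $\|\xi_t\|\le\|M_t\|+C\|W_t\|/m$. Since $\zeta_t$ and $\zeta_t'$ are the zeroth entries of $W_t$ and $W_t'$,
$$\mathcal R_t\le C\big(m\|M_t\|^2+m\|\Xi_t\|^2+\|\Gamma_t\|^2+\|W_t\|^2\big).\tag{9}$$

Because the chains are continued and $a$ is Lipschitz, $\|W_{t+1}-W_t'\|\le C\epsilon\|\phi_t+\xi_t\|$. For small $\epsilon$, it follows that
$$\|W_{t+1}\|\le\tfrac{1+\gamma}2\|W_t\|+\|\Gamma_t\|+C\epsilon(\|\phi_t\|+\|M_t\|).$$
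Iterate this inequality and apply Young's convolution inequality. Using $\|W_0\|\le C$, we obtain
$$\sum_{r\le t}\|W_r\|^2\le C+C\sum_{r<t}\big(\|\Gamma_r\|^2+\|M_r\|^2+\epsilon^2\|\phi_r\|^2\big).$$
Combining this with (7)–(9) proves the lemma. ∎

*Proof of Theorem 1.* Fix $R^2=4L(H+d/2+3)$. This choice involves none of the constants $C$. Let $\tau$ be the first time at which $X_t\notin G$, and put $\Lambda_t=\sum_{r<t}(D_r+\ell_r+\ell_r')$.

Weighting the initial law by $1/q$ gives a measure dominated by $\nu$. Apply the Markov property and Lemma S5 $t$ times, and then Lemma S1, to obtain
$$\mathbb E\Big[q^{-1}1\{t\le\tau\}\exp\Big\{\Lambda_t+\frac{n|s(X_t)|_n^2}{4L}\Big\}\Big]\le e^{nd/2}.$$
Use Markov's inequality for each $t=0,\dots,T$. With probability at least $1-\delta-(T+1)e^{-n}$,
$$\frac{\Lambda_t}n+\frac{|s(X_t)|_n^2}{4L}\le H+\frac d2+1\qquad\text{for all }t\le\min(\tau,T).\tag{10}$$

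On the event of Lemma S7, Lemma S6 gives, for the same $t$,
$$\frac{\Lambda_t}n\ge\Big(\frac58-C\epsilon^2\Big)\epsilon\sum_{r<t}\|\phi_r\|^2-C\epsilon\Big(1+\frac TN\Big)\ge\frac\epsilon2\sum_{r<t}\|\phi_r\|^2-1,$$
provided $c$ is small enough. On the intersection of the two events,
$$\frac\epsilon2\sum_{r<t}\|\phi_r\|^2+\frac{|s(X_t)|_n^2}{4L}\le H+\frac d2+2\qquad\text{for all }t\le\min(\tau,T).$$
If $\tau\le T$, taking $t=\tau$ would give $X_\tau\in G$, a contradiction. Hence $X_0,\dots,X_T\in G$ on this event, and taking $t=T$ proves the theorem. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

We absorb the errors by a Gaussian change of measure, a device familiar from the analysis of Langevin algorithms (Dalalyan, 2017).

*Proof of Theorem 2.* Put $R^2=4L(H+\mathcal E+d/2+4)$ and $L_1=\sqrt{\mathcal E}+\sqrt{2d+4}$. For an array $w$ with $|w|_n\le L_1$, let $F_w$ and $D(X,w)$ be given by Lemma S2 with the constant functions $e_i\equiv w_i$. For a standard normal array $z$, define
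$$\mathcal Kg(X)=1_G(X)\,\mathbb E\big[1\{|z|_n\le L_1\}e^{D(X,z)}g(F_z(X))\big].$$
Lemma S2 gives $\int\mathcal Kg\,\pi^n\le\int g\,\pi^n$ for $g\ge0$.

Let $\mathcal F_t$ be generated by $X_0,e_0,\dots,e_t,z_0,\dots,z_{t-1}$. Put
$$w_t=e_t+z_t,\qquad\ell_t=-\sum_i\big(e_{t,i}\cdot z_{t,i}+\tfrac12|e_{t,i}|^2\big).$$
Given $\mathcal F_t$, the weight $e^{\ell_t}$ turns the law of $w_t$ into the standard normal law. Therefore
$$\mathbb E\big[1\{X_t\in G,\ |w_t|_n\le L_1\}\,e^{D(X_t,w_t)+\ell_t}g(X_{t+1})\mid\mathcal F_t\big]=\mathcal Kg(X_t).$$
Let $\tau$ be the first time this indicator vanishes, and put $\Lambda_t=\sum_{r<t}\{D(X_r,w_r)+\ell_r\}$. Iterating as in the proof of Theorem 1 shows that (10) holds with probability at least $1-\delta-(T+1)e^{-n}$.

We need three further bounds.

1. Since $\mathbb Ee^{n|z_t|_n^2/4}\le e^{nd/2}$, we have $|z_t|_n^2\le2d+4$ for all $t<T$, except with probability at most $Te^{-n}$.
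2. Ville's maximal inequality for nonnegative martingales gives $\sum_{r<t}\sum_i(e_{r,i}\cdot z_{r,i}-\frac12|e_{r,i}|^2)\le n$ for all $t$, except with probability at most $e^{-n}$.
3. Lemma S3 with $V=d\kappa^2/n$ gives $\sum_{t<T}\|K_{X_t}z_t\|^2\le C(1+T/n)$, except with probability at most $e^{-n}$.

Suppose these hold, together with (10) and $\sum_{t<T}|e_t|_n^2\le\mathcal E$. Then $|w_t|_n\le L_1$ for all $t<T$, and $\sum_{r<t}\ell_r\ge-n(\mathcal E+1)$ for $t\le T$. For $t\le\min(\tau,T)$ and small $c$,
$$\frac1n\sum_{r<t}D(X_r,w_r)\ge\frac{3\epsilon}4\sum_{r<t}\|\phi_r\|^2-C\epsilon\Big(\mathcal E+1+\frac Tn\Big)\ge\frac\epsilon2\sum_{r<t}\|\phi_r\|^2-1.$$
Substituting into (10) gives
$$\frac\epsilon2\sum_{r<t}\|\phi_r\|^2+\frac{|s(X_t)|_n^2}{4L}\le H+\mathcal E+\frac d2+3.$$
Thus $X_t\in G$ for all $t\le\min(\tau,T)$, which forces $\tau\ge T$. Taking $t=T$ completes the proof. ∎

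*Proof of Corollary 1.* Here constants may also depend on $\eta$ and $S$. A batch drawn at $\psi$ estimates the mean of $S$ at natural parameter $\eta$ by the ratio of the sample means of
$$Se^{(\eta-\eta(\psi))^\top S}\qquad\text{and}\qquad e^{(\eta-\eta(\psi))^\top S}.$$
This includes the unweighted estimate, for which $\eta=\eta(\psi)$. Both functions are uniformly bounded and uniformly Lipschitz in $\eta$, and the second is bounded away from zero.

At most $n^2+1$ batches are drawn, and each is i.i.d. given the past. Apply Hoeffding's inequality on an $m^{-1}$-net of the range of $\eta$, and take a union bound over the net and the batches. With probability at least $1-1/n$, every batch has squared score error at most $C\min\{1,\log(nm)/m\}$, simultaneously for all $\theta$. On this event $\sum_{t<T}|e_t|_n^2\le C$, and Theorem 2 applies. ∎

### A.4 Proof of Theorem 3

*Part (a).* Here $s(\theta)=-\theta$. Apply the proof of Theorem 1 with $H=\delta=0$ and $T=n$. It shows that $|X_{t-1}|_n<R$ with probability at least $1-(n+4)e^{-n}\ge1/2$. Condition on such a configuration $X$.

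The score errors $e_j$ are then independent, centered and bounded by 1. Their variances are $\sigma^2(\theta_j)/m$, where $\sigma=\eta'/\cosh\eta$ is continuous with values in $(0,1]$. At least three quarters of the particles lie in $[-2R,2R]$. Hence, for a constant $c_1>0$,
$$\frac1{n^2}\sum_{i,j}k(\theta_i,\theta_j)\sigma^2(\theta_j)\ge c_1.$$

Choose $\alpha\ge1$ with $2(R+1)^2/\alpha^2\le c_1/2$. The function $g(\theta)=e^{-\theta^2/(2\alpha^2)}$ belongs to $\mathcal H$, by the Fourier description of this space. The function $\chi(\theta)=\theta g(\theta)$ is bounded, is a constant multiple of $sg+g'$, and satisfies $\chi'(\theta)\ge1-2\theta^2/\alpha^2$. Let $\Psi=n^{-1}\sum_i\chi(\theta_i')$, where the $\theta_i'$ are the updated particles. By (1),
$$|\Psi|\le C\min\{1,\mathrm{KSD}(\mathcal Q_{n,m}^{(t)},\Pi)\}.\tag{11}$$

Regard $\Psi$ as a function of $e\in[-1,1]^n$. For small $\epsilon$, we have $|X'|_n\le R+1$ on this cube, so
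$$\frac{\partial\Psi}{\partial e_j}=\frac\epsilon{n^2}\sum_ik(\theta_i,\theta_j)\chi'(\theta_i')\ge\beta_j:=\frac\epsilon n\Big\{\frac1n\sum_ik(\theta_i,\theta_j)-\frac{c_1}2\Big\}.$$
Thus $\Psi-\beta_je_j$ is nondecreasing in $e_j$, and independence gives $\operatorname{Cov}(\Psi,e_j)\ge\beta_j\operatorname{Var}(e_j)$. Summing over $j$,
$$\operatorname{Cov}\Big(\Psi,\sum_je_j\Big)\ge\frac{c_1\epsilon}{2m}.$$
Since $\operatorname{Var}(\sum_je_j)\le n/m$, the Cauchy–Schwarz inequality gives $\operatorname{Var}\Psi\ge c_1^2\epsilon^2/(4nm)$. Together with (11), this proves (a).

*Part (b).* The unnormalized weights lie in $[e^{-0.1},e^{0.1}]$, so the ESS is at least $me^{-0.2}>m/1.5$. No second batch is ever drawn. Let $\bar y$ be the mean of the first batch, so that $\mathbb E\bar y^2=1/m$.

The weighted estimate of $(\log Z)'$ is the derivative of $\log(\cosh\eta+\bar y\sinh\eta)$. The score error is therefore
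$$e(\theta)=-\frac d{d\theta}\log\{1+\bar y\tanh\eta(\theta)\}.$$
It has constant sign and is bounded by 1. On any fixed compact interval, $|e|$ is at least a positive constant times $|\bar y|$.

Given $\bar y$, the algorithm uses the exact score of $\widehat\pi\propto\pi/(1+\bar y\tanh\eta)$. This score is Lipschitz uniformly in $\bar y$, and $\log(\pi/\widehat\pi)\le1$. Apply the proof of Theorem 1 to $\widehat\pi$ with exact scores, $H=1$, $\delta=0$ and $T=n$. For the perturbed algorithm, use the proof of Theorem 2 with $\mathcal E=0$ instead. In either case, with conditional probability at least $1/2$,
$$\frac1n\sum_{t<n}\|\phi_t+K_{X_t}e(X_t)\|^2\le\frac9{\epsilon n}\qquad\text{and}\qquad\max_{t<n}|X_t|_n\le C.$$

On this event, three quarters of the particles lie in a fixed compact interval at each iteration. Hence, for a constant $c_2>0$,
$$\|K_{X_t}e(X_t)\|^2=\frac1{n^2}\sum_{i,j}k(\theta_i,\theta_j)e(\theta_i)e(\theta_j)\ge c_2\bar y^2.$$
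Finally, $\|\phi_t\|^2\ge\frac12\|K_{X_t}e(X_t)\|^2-\|\phi_t+K_{X_t}e(X_t)\|^2$. Averaging over $t$ and taking expectations gives the lower bound $c_2/(4m)-9/(\epsilon n)$. ∎
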